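# Optimal and Suboptimal Nonparametric Testing via Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Boukai and Shang showed that the squared empirical norm of a ReLU network with hand-built hidden layers is a minimax optimal test statistic on the unit cube. We ask whether it stays optimal when the network has one hidden layer and is trained with weight decay. In general it does not. If $d\ge2$ and the smoothness satisfies $\beta>\max\{d/4,\,3d/(2d-2)\}$, the test misses the optimal separation rate by a power of $n$ for every choice of the penalty, because it overlooks signals near a corner. A fixed map of the covariates onto a sphere removes the defect. The trained network then attains the rate $n^{-2\beta/(4\beta+d)}$ with no logarithmic factor, for all $\beta>d/4$ under the uniform design and all $\beta>d/2$ under general designs.

## 1 Introduction

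Neural networks are widely used to search data for a signal of unknown shape. A simple procedure is to fit a network and declare a discovery when the fit is large. To describe the problem, consider i.i.d. observations from
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X_i\in\Omega=[0,1]^d$ and $\epsilon_i\sim N(0,1)$. We wish to test $H_0:f_0=0$. Over a $\beta$-Hölder ball with $\beta>d/4$, the smallest uniformly detectable $L^2$ norm has order $n^{-2\beta/(4\beta+d)}$; see Ingster (1993) and Guerre and Lavergne (2002). This is smaller than the estimation error $n^{-\beta/(2\beta+d)}$.

Liu, Boukai and Shang (2019, Theorem 3) attain this rate with $T_n=\|\widehat f\|_n^2$, where $\widehat f$ is a network that emulates tensor product B-splines. Only its output layer is fitted, so $T_n$ is a quadratic form in the responses. The problem of interest here is whether $T_n$ remains optimal when the hidden neurons are also fitted.

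Existing results do not settle this. Optimal tests are available for other linear smoothers; see Sang, Lin and Zhu (2026) for recent work. For general regression methods, Kim, Lee and Lei (2019) guarantee power at the estimation rate. Paik, Celentano, Green and Tibshirani (2023) prove consistency of a two-sample test based on the weight decay norm, and Lei (2026) calibrates trained learners by cross-fitting. Wei, Wainwright and Guntuboyina (2019) and Han, Sen and Shen (2022) study likelihood ratio tests under convex constraints. The latter reduce the power to a shift in the mean of the statistic, which must then be evaluated model by model. Risk bounds for weight decay, such as those of Parhi and Nowak (2021), cannot do this below the estimation rate.

The aim of this paper is to show that the answer depends on how the covariates enter the network. With the usual input $(X_i,1)$ the test is polynomially suboptimal. For $d\ge7$ this happens at every $\beta>d/4$. After a fixed spherical normalization of the input, the same procedure is exactly rate optimal. To our knowledge, neither conclusion is in the literature.

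Two byproducts may be useful elsewhere. First, intersecting a symmetric convex set with a symmetric slab increases its mean squared distance from a Gaussian vector by at most a logarithm of the ratio of widths (Lemma 2). Second, a network trained on pure noise on the sphere places neurons in nearly every cap slightly larger than its resolution (Lemma 8).

Section 2 sets up notation, and Section 3 states the results. Section 4 gives Gaussian properties of the trained network. Sections 5 and 6 prove the negative and positive results. The Appendix contains one deferred proof and an index of symbols.

## 2 Preliminaries and Notation

Let $Q$ be the density of $X_i$, put $\|f\|_{L^2}^2=\int f^2Q$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Write $\Lambda^\beta(F,\Omega)$ for the $\beta$-Hölder ball of radius $F$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with geodesic caps $B(\theta,t)$. Put $\sigma(x)=x_+$, $\sigma_\theta(z)=\sigma(\theta\cdot z)$ and $s=(d+3)/2$.

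We consider two kinds of inputs $Z_i\in\mathbb R^{d+1}$.

* The *plain input* is $Z_i=(X_i,1)$.
* The *spherical input* is $Z_i=\varsigma_i\iota(X_i)$. Here the $\varsigma_i$ are independent fair signs, and $\iota$ is a fixed bi-Lipschitz map with constant Jacobian from $\Omega$ onto a closed hemisphere.

To obtain $\iota$, compose the volume preserving cube-to-ball map of Griepentrog, Höppner, Kaiser and Rehberg (2008) with the radial equal-area map. It does not depend on $n$, $\beta$ or $Q$.

Fix a width $T>n$. Among the networks $g(z)=\theta_0\cdot z+\sum_{j=1}^Tv_j\sigma_{\theta_j}(z)$, let $\widehat f$ be a global minimizer of
$$\sum_{i=1}^n\big(Y_i-g(Z_i)\big)^2+\lambda\sum_{j=1}^T\big(v_j^2+|\theta_j|^2\big).\tag{2.1}$$
The linear term is an unpenalized skip connection. We parametrize the penalty by
$$\lambda=\sqrt n\,h^{3/2},\qquad q=\max(1,h^{-d}).$$
The quantities $h$ and $q$ play the roles of the knot separation and the dimension of a spline space.

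Let $\mathbb X$ denote the design, including the signs. Let $c_\alpha$ be the conditional $(1-\alpha)$ quantile of $nT_n=n\|\widehat f\|_n^2$ under $H_0$, which can be simulated. *The test* rejects when $nT_n>c_\alpha$.

For a function $g$, the vector of its values at the design points is $\mathbf g$. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\mu\|$ for total variation. Constants $c,C>0$ are free of $n$ and $h$.

By the Vapnik–Chervonenkis relative deviation inequality, there is a design event $\Omega_n$ of probability at least $1-1/n$ on which every intersection $P$ of a slab and a box contains at most $C(n\,\mathbb P(Z_1\in P)+\log n)$ inputs. On $\Omega_n$,
$$\#\{i:|\theta\cdot Z_i|\le t\}\le Cnt\qquad(\theta\in\mathbb S,\ t\ge n^{-1}\log n).\tag{2.2}$$
A *net argument* means a union bound over an $n^{-C}$-net of a bounded parameter set of fixed dimension. All quantities to which we apply it have Lipschitz constants polynomial in $n$.

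## 3 Minimax Testing with a Trained Network

**Assumption 1.** The density $Q$ is bounded above and away from zero. The errors are standard normal and independent of the design.

Our first result concerns the plain input. Define
$$b=\min\Big\{\frac{3}{2d+4},\ \frac{3(4\beta-d)}{4\beta(d-1)+2d(d+2)}\Big\},\qquad \beta_*=\beta-b\Big(\frac{(d-1)\beta}{3}-\frac d2\Big).$$

**Theorem 1.** *Let Assumption 1 hold with $Q\equiv1$, and use the plain input. Suppose that $d\ge2$ and $\beta>\max\{d/4,\,3d/(2d-2)\}$, so that $\beta_*<\beta$. For every $\beta'>\beta_*$, $F>0$ and sequence $\lambda=\lambda_n>0$, there are $f_n\in\Lambda^\beta(F,\Omega)$ such that*
$$\|f_n\|_{L^2}\ge n^{-\frac{2\beta'}{4\beta'+d}}\ \text{ for large }n,\qquad \limsup_{n\to\infty}\mathbb P_{f_n}(nT_n>c_\alpha)\le\alpha .$$

Thus the test has no power beyond its level against some signals that are polynomially larger than those detected by the spline network. If $\beta\ge d(d+2)/(d+5)$, then
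$$\beta_*=\frac{d+5}{2d+4}\,\beta+\frac{3d}{4d+8}.$$
For large $d$ and $\beta$, about half of the smoothness is lost. The reason is that a neuron cutting off a corner affects few observations, yet pays the same penalty as any other neuron.

**Theorem 2.** *Let Assumption 1 hold, and use the spherical input with $h\asymp n^{-2/(4\beta+d)}$. Suppose that $\beta>d/2$, or that $Q\equiv1$ and $\beta>d/4$. For all $F,\delta>0$ there is $C_\delta>0$ such that, for large $n$,*
$$\mathbb P_{f_0}(nT_n>c_\alpha)\ge1-\delta$$
*for every $f_0\in\Lambda^\beta(F,\Omega)$ with $\|f_0\|_{L^2}\ge C_\delta n^{-\frac{2\beta}{4\beta+d}}$.*

No smoothness of $Q$ is required. There is also no upper limit on $\beta$, although approximation by evenly spread neurons saturates at smoothness $s$; see Mao and Xu (2025).

Theorem 2 follows from a result on the sphere. There, $\|\cdot\|_2$ is the $L^2$ norm for normalized surface measure. The Sobolev norm $\|\cdot\|_{H^t}$ weights spherical harmonics of degree $k$ by $(1+k)^t$.

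**Theorem 3.** *Let $Y_i=f_0(Z_i)+\epsilon_i$, where the $Z_i$ are i.i.d. on $\mathbb S$ and Assumption 1 holds for their density $Q$. Let $h$, $\beta$ and $Q$ be as in Theorem 2, and fix $t,F>0$. Let $\mathcal H_A$ consist of the even functions with*
$$\|f\|_{\sup}\le F,\qquad \|f\|_{H^t}\le(Ah)^{-t}\|f\|_2,\qquad n\|f\|_2^2\ge A\sqrt q .$$
*Then $\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{f_0\in\mathcal H_A}\mathbb P_{f_0}(nT_n>c_\alpha)=1$.*

**Remark.** We do not prove that $\beta_*$ is sharp, or that the plain input is optimal when $\beta\le3d/(2d-2)$. Nonuniform designs with $d/4<\beta\le d/2$ and deeper trained networks are also not covered.

## 4 Gaussian Properties of the Trained Network

### 4.1 The Dual Problem

For a signed measure $\mu$ on $\mathbb S$, put $\mathcal T\mu=\int\sigma_\theta\,d\mu(\theta)$. By homogeneity and Carathéodory's theorem, (2.1) is equivalent to minimizing
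$$|\mathbf Y-\mathbf g|^2+2\lambda\|\mu\|\quad\text{over}\quad g=\theta_0\cdot z+\mathcal T\mu;$$
see Neyshabur, Tomioka and Srebro (2015) and Bach (2017). Let $\mathcal L\subset\mathbb R^n$ be the space of linear functions evaluated at the inputs, and define
$$\mathcal C=\mathcal C_\lambda=\{\boldsymbol\rho\perp\mathcal L:\ |\langle\boldsymbol\rho,\boldsymbol\sigma_\theta\rangle|\le\lambda\text{ for all }\theta\in\mathbb S\}.$$
The smallest penalty producing $\mathbf g$ is twice the support function of $\mathcal C$. By Moreau's decomposition, the residual is the projection $\Pi\mathbf Y$ of $\mathbf Y$ onto $\mathcal C$. Hence
$$nT_n=S(\mathbf Y),\qquad S(y)=\operatorname{dist}^2(y,\mathcal C).$$
The minimal value of the objective is
$$M(y)=|y|^2-S(y)=\max_{\boldsymbol\rho\in\mathcal C}\{2\langle\boldsymbol\rho,y\rangle-|\boldsymbol\rho|^2\}.$$
We use the following standard facts.

* **(F1)** $M$ is convex and even, and $\nabla M=2\Pi$. The maps $\Pi$ and $I-\Pi$ are firmly nonexpansive. Almost everywhere, $0\preceq\nabla\Pi\preceq I$.
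* **(F2)** For an optimal $\widehat\mu$, the number $\langle\Pi\mathbf Y,\boldsymbol\sigma_\theta\rangle$ equals $\lambda$ on the support of $\widehat\mu^+$ and $-\lambda$ on that of $\widehat\mu^-$. Since $\sigma_\theta-\sigma_{-\theta}$ is linear, we may take $\widehat\mu$ even.
* **(F3)** Given $\mathbb X$ and a vector $\mathbf e$, both $\langle\Pi\boldsymbol\epsilon,\mathbf e\rangle$ and $\langle\boldsymbol\epsilon-\Pi\boldsymbol\epsilon,\mathbf e\rangle$ are odd and $|\mathbf e|$-Lipschitz in $\boldsymbol\epsilon$. They are therefore centered and sub-Gaussian with scale $|\mathbf e|$.

Facts (F1) and (F3) hold for any symmetric closed convex set. Also, $S(\boldsymbol\epsilon)$ contains an independent $\chi^2_{d+1}$ summand coming from $\mathcal L$, so the test has level exactly $\alpha$.

### 4.2 Two Bounds on Gaussian Distances

The first lemma uses the classical chaining argument for small ball probabilities; see Ledoux (1996).

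**Lemma 1.** *If $h\ge n^{-1}\log n$, then $\mathbb E[S(\boldsymbol\epsilon)|\mathbb X]\le Cq$ on $\Omega_n$.*

*Proof of Lemma 1.* By monotonicity assume $h\le1$, and take $2^{-J}\le h<2^{1-J}$. On each facet of $[-1,1]^{d+1}$, let $I_l$ be multilinear interpolation in $\theta$ on the grid of mesh $2^{-l}$.

For a node $\nu$ of level $l>J$, put $D_{l\nu}=\sigma_\nu-I_{l-1}\sigma_\nu$. This function is bounded by $C2^{-l}$ and vanishes unless $|\nu\cdot z|\le Ch$. By (2.2), $|\mathbf D_{l\nu}|\le C\lambda2^{J-l}$. Moreover, $(I_l-I_{l-1})\sigma_\theta$ is a convex combination of the $D_{l\nu}$.

Let $V$ be spanned by $\mathcal L$ and the neurons of level $J$, so $\dim V\le Cq$. By telescoping, $\mathcal C$ contains
$$\{\boldsymbol\rho\perp V:\ |\langle\boldsymbol\rho,\mathbf D_{l\nu}\rangle|\le\tfrac13\lambda2^{(J-l)/2}\text{ for all }l>J\text{ and all }\nu\}.$$
By the inequality of Šidák (1967), the standard Gaussian measure $p$ of this set in $V^\perp$ satisfies
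$$p\ge\prod_{l>J}\mathbb P\big(|N(0,1)|\le c2^{(l-J)/2}\big)^{C2^{ld}}\ge e^{-Cq}.$$
The transport inequality of Talagrand (1996) bounds the mean squared Gaussian distance to a set of measure $p$ by $2\log(1/p)$. Adding $\dim V$ finishes the proof. ∎

The next lemma lets us tighten a few constraints at a cost that does not involve $q$.

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^n$ be symmetric, closed and convex, with $|\langle\boldsymbol\rho,\mathbf e\rangle|\le B$ on $\mathcal K$. For $A>0$, put $\mathcal K'=\mathcal K\cap\{|\langle\boldsymbol\rho,\mathbf e\rangle|\le A\}$. Then*
$$\mathbb E\operatorname{dist}^2(\boldsymbol\epsilon,\mathcal K')\le\mathbb E\operatorname{dist}^2(\boldsymbol\epsilon,\mathcal K)+\log(1+B/A).$$

*Proof of Lemma 2.* Define $M$ and $\Pi$ from $\mathcal K$. By Lagrange duality, the difference of the squared distances is
$$\sup_{t\in\mathbb R}\{M(\boldsymbol\epsilon)-M(\boldsymbol\epsilon+t\mathbf e)-2A|t|\}.$$
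Put $W_t=\langle\mathbf e,\Pi(\boldsymbol\epsilon+t\mathbf e)\rangle$. For $t>0$, the expression in braces equals $-2\int_0^t(W_u+A)\,du$. By symmetry, the expected supremum is at most $4\int_0^\infty\mathbb E(W_t+A)_-\,dt$.

Let $m(t)=\mathbb EW_t$, so that $m(0)=0$ and $m\le B$. With $H=\nabla\Pi(\boldsymbol\epsilon+t\mathbf e)$, the Gaussian Poincaré inequality and (F1) give
$$\operatorname{Var}W_t\le\mathbb E|H\mathbf e|^2\le\mathbb E\langle\mathbf e,H\mathbf e\rangle=m'(t).$$
Since $(x+y)_-\le x^2/(4y)$ for $y>0$, we obtain
$$4\,\mathbb E(W_t+A)_-\le \frac{m'(t)}{m(t)+A}.$$
Integrating over $t>0$ gives the claim. ∎

## 5 Suboptimality under the Plain Input

In this section we prove Theorem 1, whose assumptions are in force throughout.

### 5.1 Fluctuation of the Null Statistic

**Lemma 3.** *Let $\bar h\ge h$, and suppose that $\bar q=\max(1,\bar h^{-d})\le n^{1-c}$. If $S^*\le S(\boldsymbol\epsilon)+o_P(\sqrt{\bar q})$, then $\mathbb P(S^*>c_\alpha)\le\alpha+o(1)$.*

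*Proof of Lemma 3.* It suffices to show that $S(\boldsymbol\epsilon)$ falls in an $\mathbb X$-measurable interval of length $o(\sqrt{\bar q})$ with probability $o(1)$. For bounded $\bar q$, this follows from the $\chi^2_{d+1}$ summand. Passing to subsequences, assume $\bar q\to\infty$.

Divide $\Omega$ into $k=\ell^{-d}$ cubes of side $\ell\sim C_1\bar h$, and place a rescaled smooth bump in each. Any linear combination $g$ of these bumps has $\|g\|_{H^s(\mathbb R^d)}\le C\ell^{-s}\|g\|_{L^2}$. The supports are disjoint and $n\ell^d\ge n^c$. By Chernoff's inequality, with probability tending to one, $|\mathbf g|^2\ge cn\|g\|_{L^2}^2$ for all such $g$.

By Theorem 1 of Mao, Siegel and Xu (2024), $g$ equals $\mathcal T\mu$ on $\Omega$ for some $\mu$ with $\|\mu\|\le C\|g\|_{H^s(\mathbb R^d)}$. For $C_1$ large, it follows that
$$|\langle\boldsymbol\rho,\mathbf g\rangle|\le C(h/\ell)^{3/2}\sqrt k\,|\mathbf g|\le\tfrac14\sqrt k\,|\mathbf g|\qquad(\boldsymbol\rho\in\mathcal C).$$

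Write the component of $\boldsymbol\epsilon$ in this $k$-dimensional space as $R\boldsymbol\omega$, with $|\boldsymbol\omega|=1$, and condition on everything except $R$. For $R\ge\sqrt k/2$,
$$\partial_RS=2R-2\langle\Pi\boldsymbol\epsilon,\boldsymbol\omega\rangle\ge\sqrt k/2.$$
The density of $R$ is bounded uniformly in $k$, and $\mathbb P(R<\sqrt k/2)\to0$. The claim follows. ∎

### 5.2 Neurons and Wave Packets in a Corner

Put $a=1-(d-1)b/3$, so that $\beta_*=a\beta+db/2$. Define
$$h_0=n^{-2/(4\beta_*+d)},\qquad q_0=h_0^{-d},\qquad r=h_0^{\,b},\qquad w=h_0^{\,a}.$$
Let $P_1,\dots,P_m$ be the grid cubes of side $w$ inside $[0,r]^d$, so $m\asymp(r/w)^d$.

The two upper bounds defining $b$ are equivalent to $a-b\ge1/2$ and $(2\beta+d)a-db\ge3d/2$. Comparing exponents gives
$$w^3r^{d-1}=h_0^3,\qquad nw^{2\beta}r^d=\sqrt{q_0},\qquad \sqrt{q_0}\le Cm,\qquad n^c\le q_0/m\le C\sqrt{nw^d}.\tag{5.1}$$
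The second bound on $b$ also gives $\beta_*>d/4$, so $q_0\le n^{1-c}$.

The *corner neurons* are
$$\sigma\Big(r\omega_0-x_1-\sum_{i=2}^d\omega_ix_i\Big),\qquad \omega_0\in[0,2d],\quad\omega_2,\dots,\omega_d\in[\tfrac12,2].\tag{5.2}$$
Let $U\subset\mathbb S$ consist of their normalized parameter vectors and the negatives of these.

**Lemma 4.** *Let $h\ge h_0$. There is a random $\boldsymbol\rho_1\in\mathcal C$ such that*
$$|\boldsymbol\epsilon-\boldsymbol\rho_1|^2=S(\boldsymbol\epsilon)+O_P\big(1+m(h_0/h)^d\log^dn\big),$$
*and $\sup_{\theta\in U}|\langle\boldsymbol\rho_1,\boldsymbol\sigma_\theta\rangle|\le\lambda/2$ with probability tending to one.*

*Proof of Lemma 4.* Put a grid of mesh comparable to $\kappa=\min\{1,hw/(h_0r\log n)\}$ on the parameters in (5.2). Intersect $\mathcal C$ with the constraints $|\langle\boldsymbol\rho,\mathbf g\rangle|\le\lambda/4$, one for each of the $O(\kappa^{-d})$ grid neurons $g$. Let $\boldsymbol\rho_1$ be the projection of $\boldsymbol\epsilon$ onto the resulting set. Applying Lemma 2 once for each constraint, with $B/A\le C$, proves the first claim.

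A neuron in (5.2) differs from its multilinear interpolant by at most $Cr\kappa$. The difference is supported in the intersection of $[0,4dr]^d$ with a slab of width $Cr\kappa$. By (5.1), $nr^d\kappa\ge\log n$. On $\Omega_n$, the difference therefore has Euclidean norm at most
$$C(nr^{d+2}\kappa^3)^{1/2}\le C\lambda(\log n)^{-3/2}.$$
By (F3) and a net argument, its inner product with $\boldsymbol\rho_1$ is $o_P(\lambda)$ uniformly. Normalizing the parameters can only decrease the inner products. Negating them has no effect, since $\boldsymbol\rho_1\perp\mathcal L$. ∎

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and a small $\eta>0$, and put $K=n^\eta$. Let $\varphi_j$ be the function $\chi(y)\cos(K\sum_iy_i)$ transferred to $P_j$ by translation and dilation. Write $\boldsymbol\varphi_j=\mathbf p_j+\mathbf o_j$, where $\mathbf p_j$ is the least squares projection onto affine functions restricted to $P_j$.

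**Lemma 5.** *We have $\langle\mathbf o_j,\boldsymbol\sigma_\theta\rangle=0$ unless the hyperplane of $\theta$ meets $P_j$. With probability tending to one, for all $j$ and $\theta$,*
$$|\boldsymbol\varphi_j|^2\le Cnw^d,\qquad|\mathbf p_j|^2\le C\log n,\qquad
|\langle\mathbf o_j,\boldsymbol\sigma_\theta\rangle|\le\begin{cases}Cw\cdot nw^d,&\theta\in U,\\ Cw\sqrt{nw^d\log n},&\theta\notin U.\end{cases}$$

*Proof of Lemma 5.* If the hyperplane misses $P_j$, then $\sigma_\theta$ is affine there, which gives the first assertion.

Recall that $nw^d\ge n^c$. By Bernstein's inequality, each $P_j$ contains at most $Cnw^d$ points, and the Gram matrix of its rescaled affine basis has eigenvalues of order $nw^d$. Integration by parts shows that the integral of $\varphi_j$ against each basis function is $O(w^dK^{-N})$ for every $N$. The corresponding empirical sum is thus $O(\sqrt{nw^d\log n})$. This bounds $|\mathbf p_j|$.

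If the hyperplane meets $P_j$, then $|\sigma_\theta|\le Cw$ on $P_j$. The Cauchy–Schwarz inequality gives the bound for $\theta\in U$.

If in addition $\theta\notin U$, the normal of the hyperplane makes an angle at least $c$ with $\pm(1,\dots,1)$. Hence $\sigma_\theta$ is constant along a unit vector $e$ with $|\sum_ie_i|\ge c$. Integrating by parts along $e$ gives $\int\varphi_j\sigma_\theta=O(w^{d+1}K^{-N})$. Bernstein's inequality and a net argument now bound $|\langle\boldsymbol\varphi_j,\boldsymbol\sigma_\theta\rangle|$ by $Cw\sqrt{nw^d\log n}$. The same bound holds for $\mathbf p_j$ by Cauchy–Schwarz. ∎

### 5.3 Proof of Theorem 1

Let $g_1,\dots,g_m$ be independent standard normal variables, and put
$$f=t\sum_{j=1}^mg_j\varphi_j,\qquad t=w^\beta K^{-\beta-1}.$$
Its Hölder norm is at most $CK^{-1}\max_j|g_j|=o_P(1)$. With probability tending to one, $\|f\|_{L^2}\asymp h_0^{\beta_*}K^{-\beta-1}$, which exceeds $n^{-2\beta'/(4\beta'+d)}$ for small $\eta$. It suffices to prove that the power averaged over $f$ is at most $\alpha+o(1)$. Passing to subsequences, we consider two cases.

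*Case 1: $h\le h_0$.* Since $\Pi\boldsymbol\epsilon\in\mathcal C$,
$$S(\boldsymbol\epsilon+\mathbf f)\le S(\boldsymbol\epsilon)+2\langle\boldsymbol\epsilon-\Pi\boldsymbol\epsilon,\mathbf f\rangle+|\mathbf f|^2.$$
By (5.1) and (F3), the last two terms are $o_P(\sqrt{q_0})$. Lemma 3 applies with $\bar h=h_0$.

*Case 2: $h>h_0$.* Put $\tau=t^2nw^d$. By (5.1),
$$\tau\le CK^{-2}\sqrt{q_0}/m\le CK^{-2}.$$
The vectors $\boldsymbol\varphi_j$ are orthogonal. Comparing covariances shows that, given $\mathbb X$, the vector $\boldsymbol\epsilon+\mathbf f$ has the same law as $\boldsymbol\epsilon+\sum_j\gamma_j\boldsymbol\varphi_j$, where
$$\gamma_j=\frac{t^2}{1+\sqrt{1+t^2|\boldsymbol\varphi_j|^2}}\,\langle\boldsymbol\epsilon,\boldsymbol\varphi_j\rangle.$$
The $\gamma_j$ are independent centered normal variables with standard deviations at most $C\tau/\sqrt{nw^d}$.

Set $\mathbf o=\sum_j\gamma_j\mathbf o_j$ and $\mathbf p=\sum_j\gamma_j\mathbf p_j$. Then $\mathbf o\perp\mathcal L$, and by Lemma 5 and (5.1),
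$$|\mathbf p|^2=O_P\big(m\tau^2\log n/(nw^d)\big)=o_P(1).\tag{5.3}$$
A hyperplane meets at most $C(r/w)^{d-1}$ of the cubes. Lemma 5, the first identity in (5.1) and a net argument show that, with probability tending to one,
$$|\langle\mathbf o,\boldsymbol\sigma_\theta\rangle|\le\begin{cases}\xi_1\lambda/2,&\theta\in U,\\ \xi_2\lambda/2,&\theta\notin U,\end{cases}\qquad
\xi_1=C\tau\Big(\frac{h_0}h\Big)^{3/2}\log n,\quad\xi_2=\frac{\xi_1}{\sqrt{nw^d}}.$$
Both $\xi_1$ and $\xi_2$ tend to zero.

Take $\boldsymbol\rho_1$ from Lemma 4, let $\boldsymbol\rho_2$ be the projection of $\boldsymbol\epsilon$ onto $\mathcal C_{\lambda/2}$, and put
$$\boldsymbol\rho=(1-\xi_1-\xi_2)\Pi\boldsymbol\epsilon+\xi_1\boldsymbol\rho_1+\xi_2\boldsymbol\rho_2.$$
The bounds on $\mathbf o$ imply that $\boldsymbol\rho+\mathbf o\in\mathcal C$ with probability tending to one. By convexity and Lemmas 1 and 4,
$$S(\boldsymbol\epsilon+\mathbf o)\le|\boldsymbol\epsilon-\boldsymbol\rho|^2\le S(\boldsymbol\epsilon)+O_P\big(\xi_1+\xi_1m(h_0/h)^d\log^dn+\xi_2q\big).$$
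By (5.1),
$$\xi_1m(h_0/h)^d\le CK^{-2}\sqrt q\log n,\qquad \xi_2\sqrt q\le\xi_2\sqrt{q_0}\le CK^{-2}\log n.$$
The remainder is therefore $o_P(\sqrt q)$.

Finally, $\sqrt S$ is 1-Lipschitz and $S(\boldsymbol\epsilon)=O_P(q)$. Thus (5.3) gives $S(\boldsymbol\epsilon+\mathbf o+\mathbf p)\le S(\boldsymbol\epsilon)+o_P(\sqrt q)$. Lemma 3 with $\bar h=h$ completes the proof. ∎

## 6 Optimality under the Spherical Input

We now work in the setting of Theorem 3. The idea is that the neurons fitted to pure noise can absorb a weak smooth signal by changing only their output weights. Such changes have almost no effect on the expected penalty.

Throughout this section, $\eta>0$ is a sufficiently small constant depending on $\beta$ and $d$. Note that $n^c\le q\le n^{1-c}$, and that $q^{3/2}\le n^{1-c}$ when $\beta>d/2$. In Sections 6.1–6.3, $\widehat f$ and the even measure $\widehat\mu$ are fitted to $\mathbf Y=\boldsymbol\epsilon$.

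### 6.1 Empirical and Population Norms

The operator $\mathcal T$ multiplies spherical harmonics of even degree $k$ by a number of modulus comparable to $(1+k)^{-s}$. It annihilates odd degrees above one; see Bach (2017, Appendix D.2). Consequently,
$$\|\mathcal T\mu\|_2\le C\|\mu\|_{H^{-s}},\qquad\text{and}\qquad\|\mathcal T\mu\|_2\ge c\|\mu\|_{H^{-s}}\ \text{ for even }\mu.\tag{6.1}$$
For smooth bumps $\chi_j$ of scale $\ell$ with $\ell$-separated centers, bounded overlap and interpolation give
$$\Big\|\sum_ja_j\chi_j\Big\|_{H^u}\le C\ell^{d/2-u}|a|\qquad(u\ge0).\tag{6.2}$$

Put $h_1=h/\log n$, and let $\{A_j\}$ be the Voronoi cells of a maximal $h_1$-separated subset of $\mathbb S$. Define the norm
$$N(g)^2=\|g\|_2^2+\inf\Big\{h_1^3\sum_j|\mu|(A_j)^2:\ g=\theta_0\cdot z+\mathcal T\mu\Big\}$$
and the random variable
$$\Xi=\sup_{N(g),N(g')\le1}\Big|\frac1n\sum_{i=1}^n\frac{g(Z_i)g'(Z_i)}{Q(Z_i)}-\int gg'\Big|.$$

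**Lemma 6.** *For large $n$, $\mathbb E\,\Xi\le\sqrt{q/n}\,\log^Cn$.*

The proof is in the Appendix. To apply this lemma to $\widehat f$, we show that neurons of opposite signs cannot be close.

**Lemma 7.** *With probability at least $1-Cn^{-\eta}$, we have $\Xi\le n^{2\eta}\sqrt{q/n}$ and $N(\widehat f)^2\le Cq/n$.*

*Proof of Lemma 7.* The first bound follows from Lemma 6 and Markov's inequality.

Let $\theta,\theta'\in\mathbb S$ with $|\theta-\theta'|\le4h_1$. Put $u=1/\log n$ and $\theta''=\theta+(\theta'-\theta)/u$. The function
$$\sigma_{\theta'}-(1-u)\sigma_\theta-u\sigma_{\theta''}$$
is bounded by $8h_1$ and vanishes unless $|\theta\cdot z|\le4h$. By (2.2), its Euclidean norm is at most $C\lambda/\log n$. By (F3) and a net argument, with probability at least $1-C/n$,
$$|\langle\Pi\boldsymbol\epsilon,\boldsymbol\sigma_\theta-\boldsymbol\sigma_{\theta'}\rangle|\le Cu\lambda+C\lambda/\sqrt{\log n}<2\lambda$$
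for all such pairs. By (F2), $\widehat\mu$ then has a single sign on every cap of radius $2h_1$.

Let $m_j=|\widehat\mu|(A_j)$. Choose bumps $\chi_j\ge0$ that equal one on $A_j$ and are supported in such caps. Put $G=\sum_j\pm m_j\chi_j$, using the local signs of $\widehat\mu$. By (6.1) and (6.2),
$$\sum_jm_j^2\le\int G\,d\widehat\mu\le Ch_1^{-3/2}\Big(\sum_jm_j^2\Big)^{1/2}\|\mathcal T\widehat\mu\|_2.$$
The even function $\mathcal T\widehat\mu$ is orthogonal to linear functions, so $N(\widehat f)\le C\|\widehat f\|_2$. Hence
$$\|\widehat f\|_2^2\le C\|\widehat f\|_n^2+C\,\Xi\,\|\widehat f\|_2^2,$$
and the last term can be absorbed on the left. Finally, Lemma 1 and $\operatorname{Var}(\sqrt{S(\boldsymbol\epsilon)}\,|\mathbb X)\le1$ give $n\|\widehat f\|_n^2\le Cq$ with probability at least $1-C/q$. ∎

### 6.2 Location of the Fitted Neurons

For $1\le R\le n^\eta$, call $\theta\in\mathbb S$ *heavy* if $\lambda|\widehat\mu|(B(\theta,Rh))\ge R^{-3}/2$.

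When $Q\equiv1$, we select $\widehat\mu$ by rotating the inputs with an independent uniform rotation, taking a measurable choice of minimizer, and rotating back. Its law is then rotation invariant. The statistic does not depend on the selection.

**Lemma 8.** *Let $\Theta\subset\mathbb S$ be deterministic and $Rh$-separated. All but at most $\sqrt q$ points $\theta\in\Theta$ satisfy $\mathbb P(\theta\text{ is not heavy})\le C/R$.*

*Proof of Lemma 8.* Put $\ell=Rh$. Let $G_\theta$ be $\ell^{3/2}$ times an even smooth bump with values in $[0,1]$, supported in $\pm B(\theta,\ell)$ and equal to one at $\theta$. Let $u_\theta$ be the even solution of $\mathcal Tu_\theta=G_\theta$. Define
$$\mathbf e_\theta=\frac1{\sqrt n}\Big(\frac{u_\theta(Z_i)}{Q(Z_i)}\Big)_{i\le n},\qquad
\widetilde\zeta_\theta=\langle\mathbf e_\theta,\widehat{\mathbf f}\rangle,\qquad
\zeta_\theta=\sqrt n\int u_\theta\widehat f=\sqrt n\int G_\theta\,d\widehat\mu.$$
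Since $|\zeta_\theta|\le2R^{3/2}\lambda|\widehat\mu|(B(\theta,\ell))$, the point $\theta$ is heavy whenever $|\zeta_\theta|\ge1/R$.

By (6.2) and the eigenvalues of $\mathcal T$, the function $u=\sum_\Theta a_\theta u_\theta$ has $\|u\|_2\le C|a|$. It also equals $\mathcal T\phi$ with $\|\phi\|_2\le C\ell^{-s}|a|$. Applying Cauchy–Schwarz on each $A_j$ gives
$$N(u)^2\le C|a|^2+Ch_1^{2s}\|\phi\|_2^2\le C|a|^2.\tag{6.3}$$

*Step 1: $\widetilde\zeta_\theta$ is rarely small.* Choose a unit vector $\omega\perp\theta$, and put
$$\psi=\ell^{-3/2}(2\sigma_\theta-\sigma_{\theta+2\ell\omega}-\sigma_{\theta-2\ell\omega}).$$
Then $\int u_\theta\psi=2$ and $\|\psi\|_{\sup}\le C\ell^{-1/2}$. By Chebyshev's inequality, (2.2), (6.3) and Lemma 6, outside a design event of probability $Cn^{-\eta}$,
$$\langle\mathbf e_\theta,\boldsymbol\psi\rangle\ge\sqrt n,\qquad|\boldsymbol\psi|\le C\sqrt n,\qquad|\mathbf e_\theta|\le C.$$

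Fix such a design. Suppose that $\boldsymbol\epsilon-\boldsymbol\epsilon'=x\mathbf e_\theta$, and that both vectors give $|\widetilde\zeta_\theta|\le2/R$. Let $\mathbf D$ be the difference of their fits. By (F1),
$$|\mathbf D|^2\le x\langle\mathbf e_\theta,\mathbf D\rangle\le4|x|/R.$$
Pairing $x\mathbf e_\theta=\mathbf D+\Pi\boldsymbol\epsilon-\Pi\boldsymbol\epsilon'$ with $\boldsymbol\psi$ gives $|x|\le C|\mathbf D|+CR^{-3/2}$. Hence $|x|\le C/R$.

The event $\{|\widetilde\zeta_\theta|\le2/R\}$ therefore meets each line parallel to $\mathbf e_\theta$ in a set of diameter at most $C/R$. It follows that $\mathbb P(|\widetilde\zeta_\theta|\le2/R)\le C/R$.

*Step 2: comparison with $\zeta_\theta$.* On the event $\mathcal E$ of Lemma 7, (6.3) and duality give
$$\sum_{\theta\in\Theta}(\widetilde\zeta_\theta-\zeta_\theta)^2\le Cn\,\Xi^2N(\widehat f)^2\le Cq^2n^{4\eta-1}.$$
Thus at most $Cq^2n^{7\eta-1}$ points satisfy $\mathbb P(\mathcal E,\ |\widetilde\zeta_\theta-\zeta_\theta|>1/R)>1/R$. By Step 1, every other point fails to be heavy with probability at most $C/R$.

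If $\beta>d/2$, the number of exceptions is at most $\sqrt q$, as required.

If $Q\equiv1$, apply the count to a maximal $\ell$-separated set. This set has at least $cqn^{-d\eta}$ points, which exceeds $Cq^2n^{7\eta-1}$. So one point satisfies the bound. By rotation invariance, every point of $\mathbb S$ does. ∎

### 6.3 The Cost of Absorbing a Signal

Define $\Gamma(f)=\mathbb E[M(\boldsymbol\epsilon+\mathbf f)-M(\boldsymbol\epsilon)\,|\,\mathbb X]$. This functional is convex, even and nonnegative, and
$$\mathbb E[S(\boldsymbol\epsilon+\mathbf f)-S(\boldsymbol\epsilon)\,|\,\mathbb X]=|\mathbf f|^2-\Gamma(f).\tag{6.4}$$
Adding a measure $\nu$ to $\widehat\mu$ shows that
$$\Gamma(\mathcal T\nu)\le2\lambda\|\nu\|.\tag{6.5}$$

A better bound holds for a random measure $d\nu=\upsilon\,d|\widehat\mu|$. Use $\widehat f\pm\mathcal T\nu$ as candidates for the data $\boldsymbol\epsilon\pm\mathbf f$, and average the two objectives. Since $|1+\upsilon|+|1-\upsilon|-2\le\upsilon^2$,
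$$\Gamma(f)\le\mathbb E\Big[n\|f-\mathcal T\nu\|_n^2+\lambda\int\upsilon^2\,d|\widehat\mu|\ \Big|\ \mathbb X\Big].\tag{6.6}$$
In particular, $\Gamma(f)\le|\mathbf f|^2$.

**Lemma 9.** *Let $h\le r\le1$. If $f$ is even and contains only degrees $k$ with $1/r\le k+1<2/r$, then*
$$\mathbb E\,\Gamma(f)\le C(h/r)^{\eta/2}\big(n\|f\|_2^2+\sqrt q\big).$$

*Proof of Lemma 9.* We may assume that $r/h$ is large. Put $R=(r/h)^\eta$ and $r_1=rR^{-1/(2d)}$. Let $\Theta$ be a maximal $c_0r_1$-separated set of *nodes*, where $c_0$ is a small constant. Then $Rh$ is much smaller than $c_0r_1$.

*Step 1: localization.* Fix an integer $p\ge s/2$, and write $f=\mathcal T(1-\Delta)^pg$, where $\Delta$ is the spherical Laplacian and $g$ has the same degrees as $f$. Take a smooth partition of unity $\{\chi_j\}$ at scale $r$, supported in caps $B_j$ of radius $r$ with bounded overlap. Put
$$c_j^2=r^{2s-4p}\sum_{i\le2p}r^{2i}\int_{B_j}|\nabla^ig|^2.$$
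The restriction on the degrees gives $\sum_jc_j^2\le C\|f\|_2^2$.

For an index set $J$, put $\phi_J=(1-\Delta)^p\sum_{j\in J}\chi_jg$. The Leibniz rule and interpolation bound $\|\sum_J\chi_jg\|_{H^u}$ by $Cr^{2p-s-u}(\sum_Jc_j^2)^{1/2}$ for $0\le u\le2p$. By (6.1),
$$\|\mathcal T\phi_J\|_2^2+r^{2s}\|\phi_J\|_2^2\le C\sum_{j\in J}c_j^2.\tag{6.7}$$

Say that a node is *near* $j$ if it lies within $3r_1$ of $B_j$. At most $C\sqrt R$ nodes are near each $j$, and each node is near at most $C$ indices.

Let $J_0$ contain the indices near an exceptional node of Lemma 8. It is deterministic, and $|J_0|\le C\sqrt q$. By (6.7) and Cauchy–Schwarz, $\int|\phi_{J_0}|\le Cq^{1/4}r^{-3/2}\|f\|_2$. Hence (6.5) gives
$$\Gamma(2\mathcal T\phi_{J_0})\le C(h/r)^{3/2}\big(n\|f\|_2^2+\sqrt q\big).\tag{6.8}$$
Split the remaining indices into $J_1$, those whose nearby nodes are all heavy, and $J_2$. By Lemma 8, each index lies in $J_2$ with probability at most $CR^{-1/2}$. By (6.7),
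$$\mathbb E\|\mathcal T\phi_{J_2}\|_2^2\le CR^{-1/2}\|f\|_2^2.\tag{6.9}$$

*Step 2: moving $\phi_{J_1}$ onto the fitted neurons.* We use the norming set method of Jetter, Stöckler and Ward (1999). Partition $\mathbb S$ into sets $E_i\subset B(\vartheta_i,r_1)$ with $r_1$-separated centers, and put $B_i'=B(\vartheta_i,2r_1)$. For a heavy node $\theta$, let $\pi_\theta$ be the restriction of $|\widehat\mu|$ to $B(\theta,Rh)$, normalized to have mass one.

If $E_i$ meets the support of $\phi_{J_1}$, all nodes in $B_i'$ are heavy. Let $P$ be a polynomial on $\mathbb R^{d+1}$ of degree at most $s$. Markov's inequality on great circle arcs bounds its tangential gradient on $B_i'$ by $Cr_1^{-1}\sup_{B_i'}|P|$. For small $c_0$, this gives
$$\sup_{B_i'}|P|\le2\max\Big\{\Big|\int P\,d\pi_\theta\Big|:\ \theta\in\Theta,\ B(\theta,Rh)\subset B_i'\Big\}.$$
By the Hahn–Banach theorem there are $a_{i\theta}$, with $\sum_\theta|a_{i\theta}|\le2\int_{E_i}|\phi_{J_1}|$, such that
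$$\tau_i=\phi_{J_1}1_{E_i}-\sum_\theta a_{i\theta}\pi_\theta$$
is supported in $B_i'$ and annihilates these polynomials. Put $a_\theta=\sum_ia_{i\theta}$ and $\nu=\sum_\theta a_\theta\pi_\theta$. Bounded overlap and (6.7) give
$$\sum_i\|\tau_i\|^2+\sum_\theta a_\theta^2\le Cr_1^dr^{-2s}\|f\|_2^2\le Cr^{-3}\|f\|_2^2.\tag{6.10}$$

Since $s>d/2$, the Bramble–Hilbert lemma in the fractional form of Dupont and Scott (1980), applied in the coordinate projection charts, yields
$$\sum_i\inf_P\sup_{B_i'}|G-P|^2\le Cr_1^{2s-d}\|G\|_{H^s}^2.$$
By duality, (6.1) and (6.10),
$$\|\mathcal T(\phi_{J_1}-\nu)\|_2^2\le C(r_1/r)^{2s}\|f\|_2^2\le CR^{-1/2}\|f\|_2^2.\tag{6.11}$$

*Step 3: the two terms of (6.6).* Let $f'=f-\mathcal T\phi_{J_0}$ and $e=f'-\mathcal T\nu$. Each cell $A_j$ meets at most one of the caps $B(\theta,Rh)$. Thus (6.7) and (6.10) give the deterministic bound $N(e)\le C\|f\|_2$. By (6.9), (6.11) and Lemma 6,
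$$\mathbb E\|e\|_n^2\le C\,\mathbb E\|e\|_2^2+C\|f\|_2^2\,\mathbb E\,\Xi\le CR^{-1/2}\|f\|_2^2.$$
Because the nodes used are heavy, the penalty term in (6.6) is
$$\lambda\sum_\theta\frac{a_\theta^2}{|\widehat\mu|(B(\theta,Rh))}\le2\lambda^2R^3\sum_\theta a_\theta^2\le C(Rh/r)^3n\|f\|_2^2.$$
Applying (6.6) to $2f'$ and $2\nu$ gives $\mathbb E\,\Gamma(2f')\le CR^{-1/2}n\|f\|_2^2$. Convexity and (6.8) finish the proof. ∎

### 6.4 Proofs of Theorems 3 and 2

*Proof of Theorem 3.* Let $f\in\mathcal H_A$. Write $f=f_{\rm high}+\sum_rf_r$, where $r$ runs over the dyadic numbers in $[\sqrt A\,h,1]$ and $f_r$ has the degrees specified in Lemma 9. The Sobolev condition gives $\|f_{\rm high}\|_2\le A^{-t/2}\|f\|_2$.

Choose $p_r=c(\sqrt A\,h/r)^{\eta/4}$ with $\sum_rp_r\le1/2$. By convexity, Lemma 9 and $n\|f\|_2^2\ge\sqrt q$,
$$\mathbb E\,\Gamma(f)\le\tfrac12\mathbb E\,\Gamma(2f_{\rm high})+\sum_rp_r\,\mathbb E\,\Gamma(f_r/p_r)\le C(A^{-t}+A^{-\eta/4})\,n\|f\|_2^2.$$
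Since $f$ is bounded and $n\|f\|_2^2\to\infty$, Chebyshev's inequality gives $|\mathbf f|^2\ge cn\|f\|_2^2$ with probability tending to one. By Markov's inequality and (6.4), outside a design event of probability $C(A^{-t}+A^{-\eta/4})+o(1)$,
$$\mathbb E[S(\boldsymbol\epsilon+\mathbf f)|\mathbb X]\ge\mathbb E[S(\boldsymbol\epsilon)|\mathbb X]+cA\sqrt q.$$

Let $m_0$ and $m_1$ be the conditional means of $\sqrt S$ under the null and under $f$. Both conditional variances are at most one, since $\sqrt S$ is 1-Lipschitz. Hence $m_1^2\ge m_0^2+cA\sqrt q-1$. Lemma 1 gives $m_0\le C\sqrt q$ on $\Omega_n$, so $m_1-m_0\ge cA$ for large $n$.

Chebyshev's inequality gives $\sqrt{c_\alpha}\le m_0+\alpha^{-1/2}$. For large $A$, it then bounds the conditional probability of acceptance by $(cA-\alpha^{-1/2})^{-2}$. All these bounds are uniform over $\mathcal H_A$. ∎

*Proof of Theorem 2.* The spherical inputs have a density bounded above and below, and it is uniform when $Q\equiv1$. Their regression function is the even function defined almost everywhere by $f(\pm\iota(x))=f_0(x)$.

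Fix $0<t<\min(\beta,1/2)$. The space $H^t$ is preserved by bi-Lipschitz changes of variable and by extension by zero from a Lipschitz domain. It is also a real interpolation space between $L^2$ and $B^\beta_{2,\infty}$, and the Hölder ball is bounded in the latter; see Triebel (2006). Therefore
$$\|f\|_{H^t}\le C\|f_0\|_{H^t(\Omega)}\le C\|f\|_2^{1-t/\beta}.$$
We have $\|f\|_2\ge cC_\delta h^\beta$ and $nh^{2\beta}\asymp\sqrt q$. For any given $A$, it follows that $f\in\mathcal H_A$ once $C_\delta$ is large enough. Theorem 3 completes the proof. ∎

## Appendix

### A.1 Proof of Lemma 6

We follow the scheme of Rudelson (1999) and Guédon, Mendelson, Pajor and Tomczak-Jaegermann (2008), with a covering argument in the spirit of Zhang (2002).

*Step 1: a supremum bound.* The average of a linear function over $B(z,h_1)$ is a fixed multiple, between $1/2$ and $1$, of its value at $z$. A neuron $\sigma_\theta$ is linear on this cap unless $|\theta\cdot z|\le h_1$, in which case it is at most $2h_1$ there. This band of directions meets at most $Ch_1^{1-d}$ cells. Comparing $g(z)$ with its average over the cap and using Cauchy–Schwarz gives
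$$\|g\|_{\sup}\le Ch_1^{-d/2}N(g).\tag{A.1}$$

*Step 2: covering numbers.* If $N(g)\le1$, then $g$ has a representation with $|\theta_0|+\|\mu\|\le Ch_1^{-s}\le Cn^2$. Move the mass of $\mu$, within each cell, to a fixed $n^{-4}$-net of polynomial size. This changes $g$ uniformly by $O(n^{-2})$.

On the resulting finite-dimensional space of parameters $y$, replace the $\ell_1$ norm in each cell by the $\ell_p$ norm, where $p=1+1/\log n$. This changes the expression defining $N$ by a bounded factor. Call the new norm $N_p$. The uniform convexity inequality of Ball, Carlen and Lieb (1994), summed over cells, gives
$$N_p\Big(\frac{y+y'}2\Big)^2+(p-1)N_p\Big(\frac{y-y'}2\Big)^2\le\frac{N_p(y)^2+N_p(y')^2}2.$$
So if $y$ minimizes $N_p$ on a convex set containing $y'$, then
$$N_p(y')^2\ge N_p(y)^2+\tfrac12(p-1)N_p(y-y')^2.\tag{A.2}$$

Fix $u\ge1/n$ and a discretized $g$, and start from $g_0=0$. Suppose that $|g_k(z)-g(z)|>3u$ at a point $z$ of a fixed $n^{-4}$-net of $\mathbb S$. Record $z$ and an integer multiple $x$ of $u$ with $|g(z)-x|\le u$. Let $g_{k+1}$ be the minimizer of $N_p$ subject to all recorded constraints $|g_{k+1}(z)-x|\le u$.

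The function $g$ is always feasible, so $N_p$ stays bounded. Each step changes a function value by at least $u$. By (A.1) and (A.2), it increases $N_p^2$ by at least $cu^2h_1^d/\log n$. The procedure therefore stops after at most $Ch_1^{-d}u^{-2}\log n$ steps.

Each record takes $O(\log n)$ bits, and all the functions are $Cn^2$-Lipschitz. Thus the unit ball of $N$ has a uniform $Cu$-cover of log-cardinality at most $Ch_1^{-d}u^{-2}\log^2n$.

*Step 3: chaining.* By polarization, $\Xi$ is comparable to the same supremum restricted to $g=g'$. For $g,g'$ in the unit ball,
$$\|(g^2-g'^2)/Q\|_n\le C(1+\Xi)^{1/2}\|g-g'\|_{\sup}.$$
Symmetrization and Dudley's entropy bound, truncated at $u=1/n$, give
$$\mathbb E\,\Xi\le C(nh_1^d)^{-1/2}(\log n)^2(1+\mathbb E\,\Xi)^{1/2}.$$
Since $h_1^{-d}=q\log^dn$ and $q\le n^{1-c}$, solving this inequality proves the lemma. ∎

### A.2 Index of Symbols

* $s$: the exponent $(d+3)/2$; see Section 2.
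* $h$, $q$: resolution and effective dimension determined by $\lambda$; see Section 2.
* $\Omega_n$: design event controlling slab counts; see (2.2).
* $\mathcal T$: map from measures of neurons to functions; see Section 4.1.
* $\mathcal C$, $\Pi$: set of admissible residuals and the projection onto it; see Section 4.1.
* $S$, $M$: test statistic and minimal training objective; see Section 4.1.
* $h_0$, $w$, $m$, $U$: parameters of the corner construction; see Section 5.2.
* $N$, $\Xi$: localized norm and its sampling discrepancy; see Section 6.1.
* $\Gamma$: expected increase of the training objective caused by a signal; see Section 6.3.
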